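# When is adaptive threshold sampling optimal? A characterization for nonlinear statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive thresholds let one analyze a sample of bounded size with the estimators of independent sampling. For sums this convenience is nearly free: Szegedy proved that a priority sample of $k+1$ items has total variance no larger than the best scheme with $k$ items. For nonlinear statistics, however, a sampler can profit from correlating its choices.

We determine for which statistics the convenience remains nearly free. The answer depends on the *variance polynomial*, whose coefficients are the variances of the statistic's Hoeffding components. If this polynomial has degree $d$ and is quasi-concave, a priority sample of $k+2d-1$ items is as accurate as every design of size $k$ with every unbiased estimator. If it is not quasi-concave, then after items are rescaled and split, every scheme based on distribution substitution needs $\Omega(k)$ extra items.

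For homogeneous polynomials the condition is log-concavity, and we find the exact number of extra items that priority sampling needs. It is $\lceil 3d/2\rceil$ for $d\ge2$ and large $k$. For coefficients of product form, the ordinary one-pass priority sample attains this guarantee for all degrees up to $d$ at once.

## 1 Introduction

Treating a sample of bounded size as an independent sample raises three questions:

- Are the estimates still unbiased?
- How much accuracy does the hard budget cost?
- How much is lost by imitating independent sampling in the first place?

Ting [15] answers the first with the distribution substitution trick, which covers estimators involving interactions of $d$ items. Ahmed et al. [1] prove related results for subgraph counts. For sums, where $d=1$, the other two questions are also settled. Independent sampling with suitable probabilities minimizes total variance [8], [9], and Szegedy [13] showed that priority sampling matches it with one extra item. Further optimality results for sums appear in [3], [6], [14].

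When $d\ge2$ the third question becomes serious. Accuracy now depends on joint inclusion probabilities, and a design can raise these by keeping related items together. Samplers for joins do this by hashing the join key [5]. Earlier work on nonlinear statistics studies admissibility [12], or optimizes the leading variance term among independent designs [16]. We know of no characterization of the statistics for which correlation helps.

We answer both remaining questions, measuring accuracy by the total or anticipated variance used in the theory for sums.

- For every statistic of degree $d$, the hard budget costs at most $2d-1$ items (theorem 7).
- Imitating independence costs nothing if the variance polynomial is quasi-concave. Otherwise it costs a constant fraction of the sample on some refinement of the problem. This is our main result (theorem 9).
- A priority sample of size $K$ matches all designs of size $k$ on all homogeneous log-concave problems of degree $d$ if and only if $(K-d)(K-d-1)\cdots(K-2d+1)\ge k^d$ (theorem 10).
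- For coefficients of product form no tuning is needed (theorem 11). The case $d=1$ is Szegedy's theorem.

The upper bounds hold for every finite population and have no error terms.

Section 2 gives background. Sections 3 and 4 compare independent sampling with arbitrary designs and with priority sampling. Sections 5 to 7 prove the remaining theorems, and section 8 gives applications. Table 1 collects the notation.

## 2 Basic sampling design

The items are $1,\dots,n$. A *design of size $k$* is any distribution for a sample $\mathcal J$ that never has more than $k$ items. Arithmetic on vectors is coordinatewise.

| Symbol | Meaning |
|---|---|
| $\lambda$, $z^\lambda$ | A set of items, and $\prod_{i\in\lambda}z_i$ |
| $Z_i$, $\pi_\lambda$ | $1(i\in\mathcal J)$ and $P(\lambda\subseteq\mathcal J)$ |
| $w_i$, $X_i$ | Sampling weight and priority |
| $T_j$ | The $j$th largest priority, or $0$ if there is none |
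| $W_i$ | Inverse probability multiplier |
| $e_j$ | Elementary symmetric polynomial |
| $(L)_d$ | $L(L-1)\cdots(L-d+1)$ |

Table 1: Notation

### 2.1 The variance polynomial

**Definition 1** (Variance polynomial)**.** *A variance polynomial is $g(z)=\sum_{\lambda\ne\emptyset}c_\lambda z^\lambda$, where all $c_\lambda\ge0$ and every variable occurs. It is quasi-concave if every set $\{z\ge0:g(z)\ge t\}$ is convex. The cost of a design is $\sum_{\lambda:c_\lambda>0} c_\lambda/\pi_\lambda$, and $\mathrm{OPT}_k(g)$ is the infimum of the cost over designs of size $k$.*

For homogeneous $g$, quasi-concavity is equivalent to log-concavity on the positive orthant (see [2]). Such $g$ are the multiaffine Lorentzian polynomials of Brändén and Huh [4].

The cost has two standard readings, and all our results apply to both.

*Total variance.* Let $\theta=\sum_\lambda\theta_\lambda$ be a sum of fixed terms, and set $c_\lambda=\theta_\lambda^2$. Each term receives an unbiased estimate that vanishes unless $\lambda$ is sampled. By Cauchy–Schwarz, the variances of these estimates sum to at least $\sum c_\lambda/\pi_\lambda-g(\mathbf 1)$. For $d=1$ this is the criterion of [8], [13]. Here the design may depend on all the data.

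*Anticipated variance.* Model the unobserved values $x_1,\dots,x_n$ as independent with known laws. Any square integrable statistic has a Hoeffding decomposition [10]
$$\theta=\theta_\emptyset+\sum_{\lambda\neq\emptyset}\theta_\lambda(x_\lambda),$$
where $\theta_\lambda$ integrates to zero in each of its arguments. Set $c_\lambda=\mathbb E\theta_\lambda^2$.

The next lemma extends the bound of Godambe and Joshi [9] to this setting. Aronow and Lopatto [3] use the same argument for sums.

**Lemma 2.** *Let the sampler's randomness $\omega$ be independent of $x$. Let $\hat\theta$ be any function of $\omega$ and $x_{\mathcal J(\omega)}$ with $\mathbb E(\hat\theta\mid x)=\theta(x)$. Then $\mathbb E(\hat\theta-\theta)^2\ge\sum c_\lambda/\pi_\lambda-g(\mathbf 1)$.*

*Proof.* We may assume $\hat\theta$ is square integrable. For $c_\lambda>0$ put $\beta_\lambda=\mathbb E(\hat\theta\theta_\lambda\mid\omega)/c_\lambda$. This has mean $1$ and vanishes unless $\lambda\subseteq\mathcal J$, so $\mathbb E\beta_\lambda^2\ge1/\pi_\lambda$. The $\theta_\lambda$ are orthogonal, so Bessel's inequality gives $\mathbb E((\hat\theta-\theta)^2\mid\omega)\ge\sum c_\lambda(\beta_\lambda-1)^2$. Take expectations. □

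Now let $W\ge0$ be a function of $\omega$ that vanishes off the sample and satisfies $\mathbb EW^\lambda=1$ whenever $c_\lambda>0$. The estimator
$$\hat\theta=\theta_\emptyset+\sum_{\lambda\ne\emptyset}\theta_\lambda W^\lambda \tag{1}$$
is unbiased given the data. In either reading its error is exactly $\mathbb Eg(W^2)-g(\mathbf 1)$, so we call $\mathbb Eg(W^2)$ the cost of $W$. If this cost is at most $\mathrm{OPT}_k(g)$, then no design of size $k$ with any unbiased estimator does better than (1).

### 2.2 Priority sampling

Given weights $w_i>0$, draw priorities $X_i=w_i/U_i$ with independent uniform $U_i$. The priority sample of size $K$ [8] keeps the $K$ largest and sets
$$W_i=1(X_i>T_{K+1})\max(1,T_{K+1}/w_i).$$
Write $\mathrm{PRI}_K(g,w)=\mathbb Eg(W^2)$.

If $n\le K$ this equals $g(\mathbf 1)$, the least possible cost, so we assume $n>K$ when proving upper bounds. Every item with $w_i>T_{K+1}$ is sampled, and hence
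$$\sum_iw_iW_i=KT_{K+1}+\sum_i(w_i-T_{K+1})_+. \tag{2}$$

The following is the distribution substitution trick of [15].

**Lemma 3.** *Let $|\lambda|\le K$, and let $T^{-\lambda}$ be the $(K-|\lambda|+1)$th largest priority outside $\lambda$. Then*
$$\mathbb EW^\lambda=1,\qquad \mathbb E(W^\lambda)^2=\mathbb E\prod_{i\in\lambda}\max(1,T^{-\lambda}/w_i).$$

*Proof.* The set $\lambda$ is sampled exactly when all its priorities exceed $T^{-\lambda}$, and in that case $T_{K+1}=T^{-\lambda}$. Given $T^{-\lambda}$, this event has probability $\prod_{i\in\lambda}\min(1,w_i/T^{-\lambda})$. □

### 2.3 Substitution schemes

Our negative result applies to a much larger class of samplers.

**Definition 4** (Substitution scheme)**.** *Let $g$ have degree $d$. A substitution scheme of size $K$ is a random vector $W\ge0$ with at most $K$ nonzero entries such that $\mathbb EW^\lambda\le1$ for all $|\lambda|\le2d$, with equality when $c_\lambda>0$.*

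In the notation of [15], take $W_i=Z_i/F_i(\tau_i)$ for any priority distributions $F_i$ and any leave-$2d$-out threshold rule $\tau$. Such a rule has the property that, when $\lambda$ is sampled, the thresholds on $\lambda$ agree with thresholds computed without the priorities in $\lambda$. Conditioning on the other priorities gives $\mathbb EW^\lambda\le1$. Definition 4 therefore includes every such rule for which the terms of (1) are unbiased.

## 3 Independent sampling as a lower bound

Fix an integer $1\le k<n$. The best independent design with *expected* size at most $k$ has cost
$$\mathrm{IND}_k(g)=\min\Big\{g(1/p): p\in(0,1]^n,\ \sum_ip_i\le k\Big\}.$$
This is a convex program. The objective decreases strictly in each coordinate and diverges as any $p_i\to0$. So a minimizer $p$ exists and has $\sum p_i=k$. Define
$$\mu(\lambda)=\frac{c_\lambda}{p^\lambda\,g(1/p)},\qquad \phi(a)=\sum_\lambda\mu(\lambda)a^\lambda=\frac{g(a/p)}{g(1/p)},\qquad m_i=\sum_{\lambda\ni i}\mu(\lambda).$$
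Then $\mu$ is a probability distribution, $\phi(\mathbf 1)=1$ and $\nabla\phi(\mathbf 1)=m$.

**Lemma 5.** *There is $t>0$ such that the weights $w=m/t$ satisfy $p_i=\min(1,w_i)$.*

*Proof.* The derivative of $-\log g(1/p)$ in $p_i$ is $m_i/p_i$. If $p_i<1$, moving mass from $p_j$ to $p_i$ is feasible, so $m_i/p_i\le m_j/p_j$. Thus the ratio has a common value $t$ on the items with $p_i<1$, and is at least $t$ on the others. □

These will be our sampling weights. The next proof turns first-order optimality into a global certificate, in the spirit of Kiefer and Wolfowitz [11].

**Theorem 6** (Correlation does not help)**.** *If $g$ is quasi-concave, then $\mathrm{IND}_k(g)\le\mathrm{OPT}_k(g)$.*

*Proof.* We first show that
$$a\ge0\ \text{ and }\ w\cdot(a-\mathbf 1)\le0\quad\Longrightarrow\quad\phi(a)\le1. \tag{3}$$
Otherwise, shrinking $a$ slightly gives $a'$ with $\phi(a')>1$ and $m\cdot(a'-\mathbf 1)<0$. Then $\phi$ drops below $1$ on the segment from $\mathbf 1$ to $a'$, which contradicts quasi-concavity.

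Let $Z$ indicate any sample of at most $k$ items. The ratio $w_i/p_i$ is at least $1$, and it exceeds $1$ only if $p_i=1$, in which case $Z_i-p_i\le0$. Hence
$$w\cdot(Z/p-\mathbf 1)=\sum_i\frac{w_i}{p_i}(Z_i-p_i)\le\sum_i(Z_i-p_i)\le0.$$
By (3), $\phi(Z/p)\le1$. Averaging over any design of size $k$ gives $\sum\mu(\lambda)\pi_\lambda/p^\lambda\le1$. Jensen's inequality then gives $\sum\mu(\lambda)p^\lambda/\pi_\lambda\ge1$, which says that $\sum c_\lambda/\pi_\lambda\ge g(1/p)$. □

## 4 The cost of a hard budget

The independent design of section 3 can exceed its budget. We now replace it by a priority sample with the weights of lemma 5. Put
$$S=\sum_iw_i,\qquad a_i(s)=p_i\max(1,s/w_i),\qquad B(s)=ks+\sum_i(w_i-s)_+.$$
Note that $a_i(1)=1$. For $|\lambda|\le d$ we have $T^{-\lambda}\le T_{K-d+1}$, so lemma 3 gives
$$\mathrm{PRI}_K(g,w)\le\mathrm{IND}_k(g)\ \mathbb E\,\phi\big(a(T_{K-d+1})\big). \tag{4}$$
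Since $\sum p_i=k$ and $p_i\le1$, we also have
$$w\cdot a(s)=\sum_ip_i\max(w_i,s)\le B(s). \tag{5}$$

**Theorem 7** (Hard budget)**.** *For every variance polynomial $g$ of degree $d$,*
$$\mathrm{PRI}_{k+2d-1}(g,w)\le\mathrm{IND}_k(g).$$

The proof trades each power of the threshold for one extra item. Let $N_s$ be the number of priorities above $s$.

**Lemma 8.** *For each integer $j$ with $k<j\le n$ there is $\rho\in[0,\infty)$ such that*
$$\begin{aligned}sP(N_s\ge j+1)&\le\rho\,P(N_s\ge j)&&\text{for all }s>1,\\ sP(N_s\le j)&\ge\rho\,P(N_s\le j-1)&&\text{for all }0<s<1.\end{aligned}$$

*Proof.* See appendix A. □

*Proof of theorem 7.* Let $T=T_{k+d}$. By (4) it suffices to show $\mathbb E\phi(a(T))\le1$. The AM–GM inequality, padded with ones, gives $a^\lambda-1\le\frac1d\sum_{i\in\lambda}(a_i^d-1)$. Averaging over $\mu$,
$$\phi(a)-1\le\frac td\sum_iw_i(a_i^d-1). \tag{6}$$

The derivative of $w_ia_i(s)^d/d$ is $p_i\,a_i(s)^{d-1}1(s>w_i)$. For $s>w_i$ we have $a_i(s)\le s$, with equality if $s<1$. Set $A(s)=\sum_{i:w_i<s}p_i$ and
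$$I_r=\int_0^\infty s^{r-1}A(s)\,\big[P(N_s\ge k+r)-1(s<1)\big]\,ds .$$
These integrals converge because $P(N_s\ge j)=O(s^{-j})$. The bracket is nonnegative for $s>1$, and $T>s$ exactly when $N_s\ge k+d$. So integrating the derivative from $1$ to $T$ in (6) yields
$$\mathbb E\phi(a(T))-1\le tI_d.$$

It remains to show $I_d\le0$. For $r=1$, (5) gives
$$I_1=\mathbb E\,[w\cdot a(T_{k+1})]-S\le\mathbb EB(T_{k+1})-S=0.$$
The last equality holds because, by (2), $B(T_{k+1})$ is the unbiased estimate of $S$ from a priority sample of size $k$.

For $1\le r<d$, apply lemma 8 with $j=k+r$. On both sides of $s=1$, the integrand of $I_{r+1}$ is at most $\rho$ times that of $I_r$. Thus $I_{r+1}\le\rho I_r$, and $I_d\le0$ by induction. □

## 5 Characterizing optimality

A *refinement* of $g$ is a polynomial $g(\ell_1,\dots,\ell_n)$, where the $\ell_b$ are linear forms with positive coefficients in disjoint sets of new variables. It describes the same pattern of interactions after each item has been rescaled and split into a group. Refinement preserves degree and quasi-concavity. Some such operation is needed to discuss large budgets, since a fixed population can eventually be stored in full.

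**Theorem 9** (Characterization)**.** *Let $g$ be a variance polynomial of degree $d$.*

*(a) If $g$ is quasi-concave, then for every $k\ge1$ and every refinement $\tilde g$, including $g$ itself, there are weights $w$ with $\mathrm{PRI}_{k+2d-1}(\tilde g,w)\le\mathrm{OPT}_k(\tilde g)$.*

*(b) If $g$ is not quasi-concave, there is $\epsilon>0$ with the following property. For every large $k$ there is a refinement $g_k$ on which every substitution scheme of size at most $(1+\epsilon)k$ has cost greater than $(1+\epsilon)\mathrm{OPT}_k(g_k)$.*

*Proof.* Part (a) follows from theorems 6 and 7. We prove (b) in three steps.

*The refinement.* By continuity, there is a segment in the open orthant on which $g$ takes a value smaller than at both endpoints. Let $u$ minimize $g$ on this segment, and let $u'$ be an endpoint. Then
$$\nabla g(u)\cdot(u'-u)=0,\qquad g(u')>g(u).$$
Let $q$ be the probability vector with $q_b\propto u_b\,\partial_bg(u)$. By the first relation, $q'=qu'/u$ is also a probability vector.

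Put $\gamma=uq$ and $\psi(r)=g(\gamma/r)$. The function $\psi$ is convex, and $\partial_b\psi(q)=-u_b\,\partial_bg(u)/q_b$ is negative and does not depend on $b$. So $q$ minimizes $\psi$ subject to $\sum r_b\le1$, and the minimum is $g(u)$. By scaling,
$$\psi(r)\ge(1+\epsilon)^{-d}g(u)\quad\text{whenever } r>0,\ \sum_br_b\le1+\epsilon. \tag{7}$$
To form $g_k$, replace item $b$ by a group $G_b$ of $k$ items and take $\ell_b=\frac{\gamma_b}{k}\sum_{i\in G_b}z_i$.

*A good correlated design.* With probability $1-\delta$, draw $\lfloor kq_b\rfloor$ items uniformly from each group $G_b$. With probability $\delta$, use the allocation $\lfloor kq'_b\rfloor$ instead. As $k\to\infty$ the cost tends to
$$C(\delta)=\sum_\lambda\frac{c_\lambda\gamma^\lambda}{(1-\delta)q^\lambda+\delta (q')^\lambda}.$$
We have $C(0)=g(u)$ and $C'(0)=g(u)-g(u')<0$. Fix $\delta$ with $C=C(\delta)<g(u)$, so that $\limsup_k\mathrm{OPT}_k(g_k)\le C$. Choose $\epsilon>0$ with $(1+\epsilon)^{d+1}C<g(u)$.

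*Substitution schemes cannot match it.* Suppose that for infinitely many $k$ some substitution scheme of size at most $(1+\epsilon)k$ has cost at most $(1+\epsilon)\mathrm{OPT}_k(g_k)$. Let $r_b$ be the fraction of $G_b$ that is sampled, and define
$$M_b=\frac1k\sum_{i\in G_b}W_i,\qquad Q_b=\frac1k\sum_{i\in G_b}W_i^2,\qquad D_b=\frac1{k^2}\sum_{i\ne j\in G_b}W_iW_j.$$
The cost is $\sum c_\lambda\gamma^\lambda\,\mathbb EQ^\lambda$, so $\mathbb EQ^\lambda=O(1)$ whenever $c_\lambda>0$. For these $\lambda$, definition 4 gives $\mathbb EM^\lambda=1$ and $\mathbb ED^\lambda\le1$.

We have $M_b^2=D_b+Q_b/k$, and Cauchy–Schwarz gives $D_b\le M_b^2\le r_bQ_b\le Q_b$. Expanding the product over $b\in\lambda$,
$$(M^\lambda)^2\le D^\lambda+2^dQ^\lambda/k.$$
Hence $\mathrm{Var}(M^\lambda)=O(1/k)$.

Fix $\eta\in(0,1)$. With probability tending to one, $M^\lambda\ge1-\eta$ for every $\lambda$ with $c_\lambda>0$. On this event all $r_b$ are positive, and
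$$\sum c_\lambda\gamma^\lambda Q^\lambda\ge\sum c_\lambda\gamma^\lambda\frac{(M^\lambda)^2}{r^\lambda}\ge(1-\eta)^2\psi(r).$$
Apply (7) and let $\eta\to0$. The lower limit of the cost is at least $(1+\epsilon)^{-d}g(u)>(1+\epsilon)C$, a contradiction. □

The proof shows why substitution fails here. The better design randomizes how the budget is divided among the groups. Product weights cannot benefit from this, because their moment conditions force each relevant product of estimated group sizes to concentrate at its true value.

## 6 The exact number of extra items

For homogeneous polynomials we can find the exact sample size that priority sampling requires.

**Theorem 10** (Exact sample size)**.** *Let $k,K\ge d\ge1$ be integers. The following are equivalent.*

*(i) For every homogeneous log-concave variance polynomial $g$ of degree $d$, there are weights $w$ with $\mathrm{PRI}_K(g,w)\le\mathrm{OPT}_k(g)$.*

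*(ii) $(K-d)_d\ge k^d$.*

*For $d\ge2$ and $k\ge\max(d,d^2/4)$, the least such $K$ is $k+\lceil3d/2\rceil$.*

The upper bound uses two earlier ideas. The tangent inequality (8) below is the entropic independence of Anari et al. [2]. Bounding the threshold by an unbiased estimate of the total weight is due to Daliri et al. [7]. We apply that idea to the $d$th power of the total.

*Proof.* **(ii) implies (i).** Put $L=K-d$. Condition (ii) forces $L\ge k\ge d$. Use the weights of lemma 5, and write $T=T_{L+1}$ and $B=B(T)$. Applying (3) to $Sa/(w\cdot a)$ and using homogeneity gives
$$\phi(a)\le(w\cdot a/S)^d. \tag{8}$$
By (4), (5), (8) and theorem 6, it is enough to show that $\mathbb EB^d\le S^d$.

Let $V$ be the multipliers of the priority sample of size $L$. Define $Y_0=1$ and
$$Y_j=\sum_{i_1,\dots,i_j}w_{i_1}\cdots w_{i_j}\,V^{\{i_1,\dots,i_j\}},$$
where indices may repeat. Lemma 3 gives $\mathbb EY_d=S^d$.

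By (2), $\sum w_iV_i=B+(L-k)T$. Also $w_iV_i\le w_i+T$. So for any set $I$ of at most $j$ items,
$$\sum_iw_iV^{I\cup\{i\}}=V^I\Big(\sum_{i\notin I}w_iV_i+\sum_{i\in I}w_i\Big)\ge V^I\big(B+(L-k-j)T\big).$$
Put $y=kT/B\in(0,1]$. For $j<d$, the weighted AM–GM inequality gives
$$Y_{j+1}\ge Y_j\,B\Big(1-y+y\,\frac{L-j}k\Big)\ge Y_j\,B\Big(\frac{L-j}k\Big)^{y}.$$
Therefore $Y_d\ge B^d\big((L)_d/k^d\big)^y\ge B^d$, and taking expectations proves the claim.

**(i) implies (ii).** Take $k$ groups $G_b$ of $N$ items each. Let $\ell_b=N^{-2}\sum_{i\in G_b}z_i$ and $g=e_d(\ell_1,\dots,\ell_k)$. This is log-concave because $e_d$ is [4]. Drawing one uniform item from each group shows that $\mathrm{OPT}_k(g)\le\binom kd$.

Let $w$ be arbitrary, and let $H$ be the set of the $h=\lceil\sqrt N\rceil$ heaviest items. Obtain $w'$ by lowering the weights in $H$ to the smallest of them. Priority sampling is scale invariant, so we may assume $\sum w_i'=1$. Then $\max w_i'\le1/h$.

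For $|\lambda|=d$ and fixed $s$, the number of $i\notin\lambda$ with $w_i'/U_i>s$ converges in law to $\mathrm{Poisson}(1/s)$ as $N\to\infty$, uniformly in $w$ and $\lambda$. Lowering weights can only lower $T^{-\lambda}$. With $\Gamma\sim\mathrm{Gamma}(K-d+1,1)$, Fatou's lemma gives
$$\liminf_N\ \inf_{w,\lambda}\ \mathbb E(T^{-\lambda})^d\ge\mathbb E\,\Gamma^{-d}=\frac1{(K-d)_d}.$$
The right side is infinite if $K<2d$.

By lemma 3, $\mathbb E(W^\lambda)^2\ge\mathbb E(T^{-\lambda})^d/w^\lambda$. Let $q_b$ be the total weight of $G_b\setminus H$, so that $\sum q_b\le1$. Cauchy–Schwarz within each group, followed by AM–GM twice, gives
$$\sum_{\lambda\cap H=\emptyset}\frac{c_\lambda}{w^\lambda}\ge(1-h/N)^{2d}\,e_d(1/q)\ge(1-h/N)^{2d}\binom kdk^d.$$
Thus $\liminf_N\inf_w\mathrm{PRI}_K(g,w)\ge\binom kdk^d/(K-d)_d$, and (i) forces (ii).

**The least $K$.** For $d\ge2$, strict AM–GM shows that (ii) requires $L-(d-1)/2>k$, that is, $L\ge k+\lceil d/2\rceil$. Conversely, if $L\ge k+d/2$ and $k\ge d^2/4$, then for $0\le j<d$,
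$$(L-j)(L-d+1+j)\ge(k+\tfrac12)^2-\tfrac14(d-1)^2\ge k^2.$$
Multiplying over $j$ gives (ii). □

No other thresholding rule with exact substitution up to order $2d$ can reduce the number of extra items below $d$. Suppose $W\ge0$ has at most $K$ nonzero entries and $\mathbb EW^\lambda=1$ for all $|\lambda|\le2d$. The Cauchy–Schwarz and Maclaurin inequalities give
$$e_d(W^2)\Big/\binom Kd\ \ge\ \Big(e_d(W)\Big/\binom Kd\Big)^2\ \ge\ e_{2d}(W)\Big/\binom K{2d}.$$
For $g=e_d$ the cost is therefore at least $\binom nd(n-d)_d/(K-d)_d$. A simple random sample of size $k$ has cost $\binom nd(n)_d/(k)_d$. Matching it as $n\to\infty$ requires $K\ge k+d$.

## 7 Sampling in one pass

The weights of lemma 5 depend on $g$ and $k$, and computing them requires solving a convex program. When the coefficients are products of item sizes $v_i$, one can use the sizes themselves. The sampler is then the usual priority reservoir, which needs no advance knowledge of the stream.

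**Theorem 11** (One sample for all degrees)**.** *Let $k,K\ge d$ and $(K-d)_d\ge k^d$. For all $v_i>0$ and all $\alpha_1,\dots,\alpha_d\ge0$, the polynomial $g(z)=\sum_j\alpha_je_j(v^2z)$ satisfies*
$$\mathrm{PRI}_K(g,v)\le\mathrm{OPT}_k(g).$$

This rests on the fact that, in each degree, $v$ is exactly the best choice of weights.

**Lemma 12.** *If $K\ge2d$ and $g(z)=e_d(v^2z)$, then $\mathrm{PRI}_K(g,v)\le\mathrm{PRI}_K(g,w)$ for all positive $w$.*

*Proof.* See appendix A. □

*Proof of theorem 11.* For $j\le d$, the geometric mean of the factors of $(K-j)_j$ is at least that of the factors of $(K-d)_d$. Hence $(K-j)_j\ge k^j$. By theorem 10 and lemma 12, the priority sample with weights $v$ costs no more on $e_j(v^2z)$ than any given design of size $k$. Multiply by $\alpha_j$ and sum. □

## 8 Estimation applications

**Polynomial features.** Suppose a vector $x$ must be reduced to a few coordinates, from which its interaction features $(x^\lambda)_{|\lambda|\le d}$ are estimated without bias. Take $v_i=|x_i|$ on the nonzero coordinates. By theorem 11, a priority sample of $k+2d-1$ coordinates has total squared error, in every degree, no larger than that of any scheme that reports features on $k$ coordinates.

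**Determinants.** Let $a_i\in\mathbb R^d$ be known, and let $x_i\in\mathbb R^d$ be independent and centered with identity covariance. The statistic $\det\sum_i a_ix_i^{\mathsf T}$ is the denominator in Cramer's rule for instrumental variable regression. By Cauchy–Binet, its variance polynomial is $d!\det\sum_iz_ia_ia_i^{\mathsf T}$. This is log-concave, so theorem 10 applies.

**Products of sums.** Let $\theta$ be a product of $d$ sums over disjoint tables $G_b$. Suppose the sums have means $\nu_b$ and the items have variances $\sigma_i^2$. Up to an additive constant, the variance polynomial is $\prod_b(\nu_b^2+\sum_{i\in G_b}\sigma_i^2z_i)$. It is quasi-concave, so $2d-1$ extra items suffice.

**Pairwise terms.** A homogeneous quadratic $g$ is log-concave exactly when its coefficient matrix has one positive eigenvalue [4]. Squared Euclidean distance matrices have this property. Three extra items therefore give optimal total variance for the terms $\|x_i-x_j\|$ of Gini's mean difference.

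**Joins.** A join with two keys has variance polynomial $z_1z_2+z_3z_4$, up to refinement. This equals $1$ at $(1,1,0,0)$ and at $(0,0,1,1)$, but $1/2$ at their midpoint. Theorem 9(b) applies, so on some such joins no substitution scheme over the rows matches correlated sampling.

## 9 Conclusion

The substitution trick makes a bounded sample easy to use. We have shown that, over all refinements of a problem, it costs only a bounded number of extra items exactly when the variance polynomial is quasi-concave. In that case priority sampling alone is enough.

The guarantees concern total or anticipated variance, not the variance on each fixed data set. In the anticipated reading, competing designs do not adapt to observed values. The negative result concerns the product estimator (1) that substitution provides. Finally, theorem 10 is exact for priority sampling. For the best rule with exact substitution, we have located the number of extra items only between $d$ and $\lceil3d/2\rceil$ for large $k$.

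## References

[1] N. K. Ahmed, N. Duffield, T. L. Willke, and R. A. Rossi. On sampling from massive graph streams. arXiv:1703.02625, 2017.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence I. arXiv:2106.04105, 2021.

[3] P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.

[4] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192(3):821–891, 2020.

[5] Y. Chen and K. Yi. Two-level sampling for join size estimation. In *SIGMOD*, 2017.

[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *SODA*, 2009.

[7] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

[8] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6):32, 2007.

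[9] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*, 36:1707–1722, 1965.

[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[12] T. P. Liu and M. E. Thompson. Properties of estimators of quadratic finite population functions: the batch approach. *Annals of Statistics*, 11(1):275–285, 1983.

[13] M. Szegedy. The DLT priority sampling is essentially optimal. In *STOC*, pages 150–158, 2006.

[14] M. Szegedy and M. Thorup. On the variance of subset sum estimation. In *ESA*, 2007.

[15] D. Ting. Adaptive threshold sampling and unbiased estimation. arXiv:1708.04970, 2017. Revised as Adaptive threshold sampling, *SIGMOD*, 2022.

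[16] X. Wang, Y. Huo, L. Peng, and C. Zou. Learning U-statistics with active inference. arXiv:2605.11638, 2026.

## A Proofs

*Proof of lemma 8.* For $0\le l\le n$ let $\rho_l(s)=sP(N_s=l+1)/P(N_s=l)$, with value $\infty$ when the denominator is zero. We claim that $\rho_l(s)$ is nonincreasing in both $l$ and $s$.

The count $N_s$ is a sum of independent indicators. The odds of the $i$th indicator, multiplied by $s$, are $y_i=sw_i/(s-w_i)$ for $s>w_i$ and $y_i=\infty$ otherwise. Each $y_i$ is nonincreasing in $s$. With $y^C_i=\min(y_i,C)$,
$$\rho_l(s)=\lim_{C\to\infty}\frac{e_{l+1}(y^C)}{e_l(y^C)}.$$
Newton's inequalities give $e_{l-1}e_{l+1}\le e_l^2$, so the ratio is nonincreasing in $l$. They also give
$$\frac{\partial}{\partial y_i}\frac{e_{l+1}(y)}{e_l(y)}=\frac{e_l(y_{-i})^2-e_{l+1}(y_{-i})\,e_{l-1}(y_{-i})}{e_l(y)^2}\ge0$$
for finite $y$. This proves the claim.

Take $\rho=\rho_j(1)$. It is finite because at most $k$ weights are at least $1$. For $s>1$ and $l\ge j$ we have $sP(N_s=l+1)\le\rho P(N_s=l)$. For $s<1$ and $l\le j-1$ the reverse inequality holds. Summing over $l$ gives the two statements. □

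*Proof of lemma 12.* For $v\ge0$ define
$$\Phi(v)=\sum_{|\lambda|=d}v^\lambda\ \mathbb E\prod_{i\in\lambda}\max(v_i,T^{-\lambda}),$$
with priorities $v_i/U_i$. By lemma 3, $\Phi(v)=\mathrm{PRI}_K(g,v)$ for positive $v$. If $v$ has at most $K$ nonzero entries, then $\Phi(v)=e_d(v^2)$. Also $\Phi(v)\le C\|v\|_\infty^{2d}$ for a constant $C$, since the $(K-d+1)$th largest of the $1/U_i$ has a finite $d$th moment when $K\ge2d$.

*Step 1: $\Phi$ is convex in each coordinate.* Consider $v_1$. If fewer than $K$ other coordinates are positive, then $\Phi=e_d(v^2)$ and the claim is clear. Otherwise, for a $d$-set $\lambda\not\ni1$, let $q_\lambda(s)$ be the probability that exactly $K-d$ priorities outside $\lambda\cup\{1\}$ exceed $s$. Put
$$\sigma(s)=\sum_{\lambda\not\ni1}v^\lambda q_\lambda(s)\sum_{i\in\lambda:\,v_i<s}\ \prod_{j\in\lambda\setminus\{i\}}\max(v_j,s).$$
This is nonnegative and does not depend on $v_1$.

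For $\lambda\not\ni1$, the probability $P(T^{-\lambda}>s)$ equals $\min(1,v_1/s)\,q_\lambda(s)$ plus a term free of $v_1$. Integrate it against the derivative of $\prod_{i\in\lambda}\max(v_i,s)$. Up to a constant, these sets contribute $\int\min(1,v_1/s)\,\sigma(s)\,ds$ to $\Phi$.

For $\lambda=\kappa\cup\{1\}$ with $|\kappa|=d-1$, the variable $T^{-\lambda}$ has density $\sum_{i\notin\lambda:\,v_i<s}v_is^{-2}q_{\kappa\cup\{i\}}(s)$. These sets therefore contribute $\int v_1\max(v_1,s)\,s^{-2}\sigma(s)\,ds$.

Adding the two contributions,
$$\Phi(v)=\text{const}+\int_0^\infty\big[2sv_1+(v_1-s)_+^2\big]\,\frac{\sigma(s)}{s^2}\,ds,$$
which is convex in $v_1$.

*Step 2: comparison with other weights.* Now use priorities $X_i=w_i/U_i$, with threshold $T=T_{K+1}$ and multipliers $W$. Fix $\delta\in(0,1)$. Give each item a threshold $s_i=0$, and raise these thresholds by $\delta$, one at a time in cyclic order. Track the vector
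$$Y_i=v_i\,1(X_i>s_i)\max(1,s_i/w_i).$$
It starts at $v$. Each step changes at most one coordinate and preserves its conditional mean. By step 1, $\Phi(Y)$ is a submartingale.

Stop as soon as exactly $K$ coordinates are nonzero, and call the result $Y^\delta$. Up to that time all thresholds are below $T+\delta$, so $\Phi(Y)\le C'(1+T)^{2d}$ with $C'$ independent of $\delta$. This bound is integrable because $K+1>2d$. Optional stopping gives
$$\Phi(v)\le\mathbb E\,\Phi(Y^\delta)=\mathbb E\,e_d\big((Y^\delta)^2\big).$$

At the stopping time some discarded item has priority at least $T$, so every threshold is within $\delta$ of $T$. The priorities are distinct, and hence $Y^\delta\to vW$ almost surely as $\delta\to0$. Dominated convergence gives $\Phi(v)\le\mathbb E\,e_d(v^2W^2)=\mathrm{PRI}_K(g,w)$. □
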